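# Automatic variable selection by cross-validation with dependent infinite-dimensional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation is known to remove irrelevant covariates from a Nadaraya–Watson estimator if they are independent of all other variables and the design is effectively finite-dimensional. Both restrictions are dropped here for jointly Gaussian functional covariates with polynomially decaying eigenvalues and the Gaussian kernel. The cross-validated weights asymptotically minimise the bias subject to a Kullback–Leibler information of at most $\log n$. This determines the loss, including its constant. For smooth regression functions the weights of all irrelevant covariates tend to zero under any dependence short of collinearity. For linear models with power-law slopes there is a sharp smoothness threshold, below which an irrelevant curve can receive almost all of the weight.

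## 1 Introduction

The problem considered is the prediction of a response from $p$ covariates, several of which are curves. Selk and Gertheiss (2022) use a Nadaraya–Watson estimator with one weight $\omega_j$ per covariate. They choose the weights by leave-one-out cross-validation and regard covariates with small weights as irrelevant. Selk (2022) supports this reading by showing that the weights of relevant predictors diverge while those of noise variables vanish.

That result extends Hall, Li and Racine (2007) and rests on two restrictions. The noise variables have to be independent of the response and the relevant predictors. The design has to be effectively finite-dimensional, which excludes Brownian motion with the $L^2$ distance (Remark 2.1). Curves recorded on the same subject will often violate both.

For Gaussian designs, three results are proved without these restrictions.

1. Cross-validation solves a deterministic problem: minimise the squared bias subject to $I(\omega)\le\log n$, where $I$ is a Kullback–Leibler information. The classical variance approximation is not valid at the solution. For Brownian motion it diverges like a power of $n$, although the loss tends to zero.
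2. If the regression function is smooth, the noise weights tend to zero, however strongly the noise variables are correlated with the predictors, short of collinearity.
3. Smoothness cannot be dispensed with. For correlated Brownian motions and the slope $t^{-\vartheta}$, noise variables are always removed if $\vartheta<1/2$. For every $\vartheta\in(1/2,1)$ there are correlations under which a noise variable receives 99% of the total weight.

Cross-validation for a single functional bandwidth is studied by Rachdi and Vieu (2007). Conn and Li (2019) prove an oracle inequality for $K$-fold cross-validation of bandwidth matrices in $\mathbb R^p$, and Schafgans and Zinde-Walsh (2026) derive pointwise limit theory on products of metric spaces. Logarithmic rates for infinite-dimensional designs appear in Ferraty and Vieu (2006), Mas (2012) and Meister (2016). These works do not determine the cross-validated weights of dependent infinite-dimensional covariates.

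That self-normalised averages break down when a Kullback–Leibler divergence exceeds $\log n$ is known from importance sampling (Chatterjee and Diaconis, 2018). The same transition is found through the random energy model by Biroli and Mézard (2024) for kernel density estimation, and by Zavatone-Veth and Pehlevan (2024) for kernel regression on high-dimensional spheres. The first result builds on this idea. Variable selection requires much finer estimates, because a noise weight of order one may change the risk by a relative amount of only $1/\log n$.

Section 2 introduces the model and Section 3 states the results. Section 4 works out the Brownian case. The proofs are in Section 5, and Section 6 discusses the scope of the results.

## 2 Model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be iid copies of $(X,Y)$, where $Y=m(X)+\varepsilon$ and $X=(X^1,\dots,X^p)$ has law $\mu$. Each $X^j$ takes values in a separable Hilbert space $H_j\neq\{0\}$, so scalar covariates are included. With $\|x\|_\omega^2=\sum_j\omega_j\|x^j\|^2$, the estimator is

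$$\hat m_\omega(x)=\sum_{s=1}^nW_s(x)Y_s,\qquad W_s(x)=\frac{K_\omega(x,X_s)}{\sum_iK_\omega(x,X_i)},\qquad K_\omega(x,y)=e^{-\|x-y\|_\omega^2/2}.$$

This is the estimator of Selk and Gertheiss (2022) with the Picard kernel and $d_j=\frac12\|x^j-y^j\|^2$. Let $\hat\omega$ be any measurable minimiser over $[0,n]^p$ of the untrimmed leave-one-out criterion

$$Q(\omega)=\frac1n\sum_{i=1}^n\big(Y_i-\hat m_{\omega,-i}(X_i)\big)^2 .$$

The loss is $L(\omega)=\int(\hat m_\omega-m)^2d\mu$. The following notation is used.

- $\bar J$ indexes the covariates $\bar X$ on which $m$ depends. The possibly empty set $\tilde J$ indexes the noise variables $\tilde X$.
- $\Sigma,\bar\Sigma,\tilde\Sigma,\Sigma_j$ are the covariance operators of $X,\bar X,\tilde X,X^j$. The eigenvalues of $\Sigma_j$ are $\lambda_{j1}\ge\lambda_{j2}\ge\dots$
- $\Omega=\bar\Omega\oplus\tilde\Omega$ multiplies $H_j$ by $\omega_j$.
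- $\omega^0$ is $\omega$ with the noise weights set to zero, and $\underline\omega=\min_{j\in\bar J}\omega_j$.
- $N=\log n$. Positive constants $c,C$ do not depend on $n$ or $\omega$.

**Assumptions:**

**(B0)** $\varepsilon$ is independent of $X$, centred and sub-Gaussian, with variance $\sigma^2>0$.

**(B1)** $X$ is centred Gaussian and $\Sigma$ is injective. For some $\alpha_0,\alpha>1$, the $k$th eigenvalue of $\Sigma$ is $O(k^{-\alpha_0})$ and that of $\bar\Sigma$ is of exact order $k^{-\alpha}$.

**(B2)** The maximal canonical correlation of $\bar X$ and $\tilde X$ is below one. Equivalently, the conditional covariance $D$ of $\tilde X$ given $\bar X$ satisfies $D\ge\kappa\tilde\Sigma$ for some $\kappa>0$.

In addition, one of the next two conditions is imposed. Each defines a smoothness index $r$.

**(B3)** $m(x)=g(\sum_{j\in\bar J}\Gamma_j\bar x)$. Here $\Gamma_j$ is a linear map into a separable Hilbert space that depends on $x^j$ only, and $\Gamma_j=\Theta_j\bar\Sigma$ with $\Theta_j$ Hilbert–Schmidt. The function $g$ has bounded continuous derivatives of orders one to four. Put $\Gamma=\sum_j\Gamma_j$ and $r=2$.

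**(B4)** $\Sigma=\Psi\otimes\Sigma_0$, where $\Psi$ is a nonsingular $p\times p$ correlation matrix and $\Sigma_0$ has eigenpairs $(\lambda_k,\varphi_k)$ with $\lambda_k\sim ck^{-\alpha}$. Further,

$$m(x)=\sum_{j=1}^pa_j\sum_k\beta_k\langle x^j,\varphi_k\rangle,\qquad \lambda_k\beta_k^2\sim c'k^{-1-\alpha r},\qquad 1/\alpha<r<2,$$

with $a\ne0$ and $\bar J=\{j:a_j\ne0\}$. The series converges $\mu$-almost surely.

In both cases put $\gamma=\alpha r>1$. Condition (B4) implies (B1) and (B2).

**Remark 2.1.** Selk (2022) restricts the criterion to a set that can be covered by $n^{O(1)}$ balls of radius $\log(n)/n$. For an infinite-dimensional Gaussian covariate, norm balls of radius $t$ have probability $O(t^d)$ for every $d$, uniformly in the centre. Such a set therefore has probability zero, and the restricted criterion vanishes almost surely.

**Remark 2.2.** Suppose the relevant predictors are mutually independent or have a covariance of the product form in (B4). Then (B3) covers every smooth function $g$ of finitely or infinitely many scores $\langle\Sigma_{j(l)}\theta_l,x^{j(l)}\rangle$ with $\sum_l\|\theta_l\|^2<\infty$. The estimator knows neither $g$ nor the scores.

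The results involve two deterministic functions. Let $\mu_x(dy)$ be the probability measure proportional to $K_\omega(x,y)\mu(dy)$, and put

$$\mathfrak b(x)=\int m\,d\mu_x-m(x),\qquad B(\omega)=E\,\mathfrak b(X)^2,\qquad I(\omega)=E\,\mathrm{KL}(\mu_X\,\|\,\mu).$$

Let $b_1\ge b_2\ge\dots$ be the numbers $t/(1+t)$, where $t$ runs through the eigenvalues of $\Omega^{1/2}\Sigma\Omega^{1/2}$. Formula (3) below gives

$$I(\omega)=\sum_kf(b_k),\qquad f(b)=\tfrac12\big(-\log(1-b)-b+b^2\big).\tag{1}$$

Each $b_k$, and hence $I$, is nondecreasing in every weight. Finally, define

$$B_n^*=\min\{B(\omega):\omega\in[0,n]^p,\ I(\omega)\le\log n\}.$$

## 3 Asymptotic results

The first theorem identifies the problem that cross-validation solves.

**Theorem 3.1.** Assume (B0)–(B2) and either (B3) or (B4). Then $B_n^*\asymp(\log n)^{-\gamma}$, and each of

$$\frac{I(\hat\omega)}{\log n},\qquad\frac{B(\hat\omega)}{B_n^*},\qquad\frac{L(\hat\omega)}{B_n^*},\qquad\frac{\min_{[0,n]^p}L}{B_n^*}$$

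tends to one in probability. With probability tending to one, $\hat\omega_j\ge c(\log n)^\alpha$ for all $j\in\bar J$.

The second theorem is the main result. It is the counterpart of Corollary 3.1 in Selk (2022), for infinite-dimensional covariates and without independence. The identifiability condition on the bias that is assumed there is proved here, in Lemma 5.4.

**Theorem 3.2.** Under (B0)–(B3), $\hat\omega_j\to0$ in probability for every $j\in\tilde J$.

Call the estimator that sets the noise weights to zero and cross-validates the others the *oracle*.

**Corollary 3.1.** Under (B0)–(B3), $P(\{j:\hat\omega_j>1\}=\bar J)\to1$. The ratio of $L(\hat\omega)$ to the loss of the oracle tends to one in probability.

The third theorem locates the smoothness at which selection breaks down.

**Theorem 3.3.** Assume (B0) and (B4).

(i) Let $r\ge1$. For every $\Psi$ and $a$ and all $j\in\tilde J$, $\hat\omega_j/\sum_l\hat\omega_l\to0$ in probability. If also $\gamma>2$, then $\hat\omega_j\to0$ in probability.

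(ii) Let $r<1$ and $\delta\in(0,1)$. Take $p=3$, $a=(1,1,0)/\sqrt2$, $\Psi_{12}=0$ and $\Psi_{13}=\Psi_{23}=\varrho$. For every fixed $\varrho<1/\sqrt2$ close enough to $1/\sqrt2$, $\hat\omega_3\to\infty$ in probability and

$$P\Big(\frac{\hat\omega_3}{\hat\omega_1+\hat\omega_2+\hat\omega_3}>1-\delta\Big)\to1 .$$

The threshold arises because $t\mapsto t^r$ is operator convex for $1\le r\le2$ but not for $0<r<1$.

## 4 Brownian covariates

Standard Brownian motion in $L^2[0,1]$ has eigenvalues $(\pi(k-\frac12))^{-2}$, so $\alpha=2$. For one such covariate, (1) gives

$$I(\omega)=\tfrac12\big(1-(\omega\partial_\omega)^2\big)\log\cosh\sqrt\omega\sim\tfrac38\sqrt\omega .$$

**Smooth slopes.** Let the relevant predictors be independent Brownian motions, and let the noise variables be arbitrary subject to (B1) and (B2). Let $m(x)=\sum_{j\in\bar J}\int\beta_jx^j$, where $\beta_j''\in L^2$ and $\beta_j(0)=\beta_j'(1)=0$. Then (B3) holds.

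Put $s_j=\|\beta_j'\|_{L^2}$. By Theorem 3.1 and Lemma 5.4, the relevant weights asymptotically minimise $\sum s_j^2\omega_j^{-2}$ subject to $\frac38\sum\sqrt{\omega_j}\le\log n$. Hence, in probability,

$$\frac{\hat\omega_j}{(\log n)^2}\to\frac{64}9\bigg(\frac{s_j^{2/5}}{\sum_ls_l^{2/5}}\bigg)^2,\qquad(\log n)^4L(\hat\omega)\to\Big(\frac38\Big)^4\Big(\sum_ls_l^{2/5}\Big)^5,$$

and all noise weights tend to zero. Among relevant predictors the weights thus rank the roughness of the slopes, which need not agree with the explained variance.

The classical variance term, denoted by $B_m$ in Selk (2022), is without trimming

$$\frac{\sigma^2}{n-1}E\frac{E[K_\omega(X,X_1)^2\mid X]}{E[K_\omega(X,X_1)\mid X]^2}=\frac{\sigma^2}{n-1}\prod_k(1-b_k)^{-1}(1+2b_k)^{-1/2}.$$

For one Brownian covariate the product equals $\cosh^{3/2}(\sqrt\omega)\cosh^{-1/2}(\sqrt{3\omega})$. At $\hat\omega$ the term is therefore $n^{3-4/\sqrt3+o_P(1)}$, with exponent about $0.69$.

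**Singular slopes.** Let all covariates be Brownian motions with correlation matrix $\Psi$, and let

$$m(x)=\sum_ja_j\int_0^1t^{-\vartheta}x^j(t)\,dt,\qquad0<\vartheta<1 .$$

The sine coefficients of $t^{-\vartheta}$ are asymptotic to $ck^{\vartheta-1}$, so (B4) holds with $r=3/2-\vartheta$. By Theorem 3.3 the noise weights vanish for every $\Psi$ if $\vartheta<1/2$. The normed noise weights still vanish if $\vartheta=1/2$. For $\vartheta>1/2$, part (ii) applies.

## 5 Proofs

Write $O(N^{-\infty})$ for a term that is $O(N^{-A})$ for every $A$. The risk is $R(\omega)=EL(\omega)=\sigma^2V+\mathcal B$, where $X$ is independent of the sample and

$$V=E\sum_sW_s(X)^2,\qquad\mathcal B=E\Big(\sum_sW_s(X)m(X_s)-m(X)\Big)^2 .$$

By (B2), the covariance of $E[\tilde X\mid\bar X]$ is at most $D/\kappa$. Douglas' factorisation lemma therefore gives a bounded operator $F$ and a standard cylindrical Gaussian vector $\xi=(\bar\xi,\tilde\xi)$ with

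$$\bar X=\bar\Sigma^{1/2}\bar\xi,\qquad\tilde X=D^{1/2}(F\bar\xi+\tilde\xi).$$

Under either (B3) or (B4), $m(X)=g(G\xi)$ with $g$ Lipschitz and $G$ a Hilbert–Schmidt operator acting on $\bar\xi$ only. Moreover $\|X\|_\omega^2=\langle M\xi,\xi\rangle$, where

$$M=\begin{pmatrix}\bar M+F^*\tilde MF&F^*\tilde M\\ \tilde MF&\tilde M\end{pmatrix},\qquad\bar M=\bar\Sigma^{1/2}\bar\Omega\bar\Sigma^{1/2},\qquad\tilde M=D^{1/2}\tilde\Omega D^{1/2}.$$

Put $S=(1+M)^{-1}$, $\bar S=(1+\bar M)^{-1}$ and $T=\tilde M(1+\tilde M)^{-1}$. Block inversion gives

$$\begin{gathered}S_{11}=(1+\bar M+F^*TF)^{-1}=\bar S+S_{12}F\bar S,\\ S_{12}=-S_{11}F^*T,\qquad1-S_{22}=T-TFS_{11}F^*T.\end{gathered}\tag{2}$$

Let $X'$ have law $\mu_X$ given $X$. Its coordinates are $\xi'=\xi-S\xi+S^{1/2}\eta$, with $\eta$ an independent copy of $\xi$. The operator $1-S$ has eigenvalues $b_k$. In its eigenbasis, $\imath=\log\frac{d\mu_X}{d\mu}(X')$ equals

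$$\imath=\frac12\sum_k\Big(-\log(1-b_k)+b_k^2\xi_k^2+2b_k\sqrt{1-b_k}\,\xi_k\eta_k-b_k\eta_k^2\Big).\tag{3}$$

Thus $E\imath=I$ and $v:=\operatorname{Var}\imath=\sum_kb_k^2(1+(1-b_k)^2/2)$. Since $f'(b)\ge3b/2$,

$$\sum b_k^2\le v\le\tfrac32\sum b_k^2\le2I .$$

From $\frac d{dt}I(t\omega)|_{t=1}=\frac12\sum b_k^2(3-2b_k)$, and $b_k(t\omega)\ge tb_k(\omega)$ for $t\le1$, one gets

$$I(t\omega)\le t^2I(\omega)\quad(t\ge1),\qquad I(t\omega)\le I(\omega)-\tfrac16(1-t^2)v(\omega)\quad(t\le1).\tag{4}$$

With the logistic density $\psi(u)=e^u/(1+e^u)^2$, define

$$q(x)=E[1\wedge e^{\imath-N}\mid X=x],\qquad V_0(x)=E[\psi(\imath-N)\mid X=x],\qquad V_0=EV_0(X),$$

$$\tau^2=\operatorname{tr}(GSG^*),\qquad z=\frac{N-I}{\sqrt v},\qquad z_*=z\wedge v^{1/7},\qquad\zeta=e^{-z_*^2/2}.$$

**Proof of Theorem 3.1:** The proof uses Lemmas 5.1–5.5, which follow it. Call a deterministic sequence $\omega=\omega_n\in[0,n]^p$ *near-optimal* if $R(\omega)\le\min_{[0,n]^p}R+O(N^{-\infty})$. By Lemma 5.1 and Markov's inequality, it suffices to prove each theorem for all near-optimal sequences, with $R$ in place of $L$.

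Lemmas 5.2 and 5.3 show, for every $\delta\in(0,1)$, that if $I\le N$ and $v\to\infty$ then

$$|\mathcal B-B|\le C(\tau^2\zeta^{1-\delta}+\zeta^{2-\delta}),\qquad0\le V-V_0\le C(v^{-1/2}\zeta^{4/3}+\zeta^{2-\delta}).\tag{5}$$

They also show that

$$R=B+O(N^{-\infty})\qquad\text{if }I\le N-\sqrt N\log N.\tag{6}$$

By (B1), $1+\sum b_k^2\ge c(1+\underline\omega)^{1/\alpha}$. Also $I\le Ct^{1/\alpha}$ if the relevant weights equal $t$ and the others vanish. Together with Lemmas 5.4 and 5.5 this yields three facts.

- **(C1)** $B\ge c(1+\underline\omega)^{-r}\ge c(1+v)^{-\gamma}$ and $\tau^2\le C\sqrt B$.
- **(C2)** $B_n^*\asymp N^{-\gamma}$.
- **(C3)** Let $\omega\in[0,n]^p$ satisfy $I\le N$ and $B=O(N^{-\gamma})$, and fix $t>0$. Then some $\omega'\in[0,n]^p$ with $\omega'\le t\omega$ has $B(\omega')\le(t^{-r}+o(1))B(\omega)$.

For (C3) take $\omega'=(t\omega^0)\wedge n$ under (B3). Under (B4) take $\omega'=t\omega$, noting that $I\le N$ then forces $\max_j\omega_j\le CN^\alpha$.

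*Upper bound.* A point attaining $B_n^*$ has $v\ge cN$ by (C1) and (C2). Apply (C3) to it with $t<1$. By (4) and (6), $R(\omega')\le(t^{-r}+o(1))B_n^*$. Letting $t\uparrow1$ gives $\min R\le(1+o(1))B_n^*$.

*Near-optimal sequences have $z\to\infty$ and $v\to\infty$.* Suppose $z$ is bounded above along a subsequence. If $I>N$, shrink $\omega$ by a scalar factor until $I=N$. This does not increase $V$, by Lemma 5.2(c). So assume $0\le z\le C$, whence $v\le2N$. If $v$ is bounded, then $\imath-N$ is tight and $V_0\ge c$. If $v\to\infty$, Lemma 5.3(b) gives $V_0\ge cN^{-1/2}$. Both contradict $\sigma^2V_0\le\sigma^2V=O(N^{-\gamma})$.

Hence $z\to\infty$, and in particular $I\le N$. Since $I\ge1$ implies $v\ge c$, also $N-I\to\infty$. Chebyshev's inequality gives $Eq(X)\to0$. Now Lemma 5.2(b) gives $B\to0$, and (C1) gives $v\to\infty$.

*Lower bound.* If $z\le v^{1/7}$, Lemma 5.3(b) gives $\zeta\le C\sqrt v\,V_0\le C\sqrt v\,N^{-\gamma}$. Otherwise $\zeta=\exp(-v^{2/7}/2)$. In both cases

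$$\zeta\le Cv^{1/2-\gamma}.\tag{7}$$

As $\gamma>1$, (C1) implies $\zeta^{2-2\delta}=o(B)$ for small $\delta$. By (5), $R\ge(1-o(1))B\ge(1-o(1))B_n^*$. Therefore $R\sim B\sim B_n^*$, and (C1) gives $\underline\omega\ge cN^\alpha$ and $v\asymp N$.

Finally, suppose $I\le N/t^2$ along a subsequence for some $t>1$. Then (C3) and (4) give a point with $I\le N$ and $B<B_n^*$, which is impossible. □

**Lemma 5.1.** $E\sup_{\omega\in[0,n]^p}\big(|Q-\sigma^2-R|+|L-R|\big)=O(N^{-\infty})$.

**Proof of Lemma 5.1:** The main point is that no observation has a large total influence. Fix $A\ge1$ and $\omega\in(0,n]^p$, and choose $t$ with $P(\|X\|_\omega\le t)=N^{-A}$. By Anderson's (1955) inequality, every $\|\cdot\|_\omega$-ball of radius $t$ has mass at most $N^{-A}$. Since $P(\|X^j\|\le t/\sqrt{\omega_j})\ge N^{-A}$,

$$t/\sqrt{\omega_j}\ge c_dN^{-A/d}\qquad\text{for every finite }d\le\dim H_j.\tag{8}$$

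Take the first $\dim H_j\wedge\lceil\sqrt N\rceil$ principal components of each covariate. Outside a set of mass $O(N^{-\infty})$, they lie in $[-N,N]$ and the remainders have norm at most $N^{-(\alpha_0-1)/8}$. A grid of mesh $N^{-A-1}$ in these components divides this region into $\exp(O(\sqrt N\log N))\le n^{1/4}$ cells. By (8), each cell has $\|\cdot\|_\omega$-diameter at most $t$ for large $n$, uniformly in $\omega$.

Let $\mathcal G$ be the union of the cells of mass at least $n^{-1/2}$. Then $\mu(\mathcal G^c)=O(N^{-\infty})$. By Chernoff's bound, the following hold with probability at least $1-\exp(-n^{1/3})$:

- every cell of $\mathcal G$ contains at least $\sqrt n/2$ observations;
- $\mathcal G^c$, and every ball of radius $t$ around an observation, contains at most $2nN^{-A}$ observations.

On this event, if $x\in\mathcal G$ and $\|x-X_s\|_\omega>t$, then $X_s$ has weight at most $3/\sqrt n$ at $x$, even when one observation is left out. Consequently

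$$c_s:=\int W_s\,d\mu+\frac1n\sum_{i\ne s}W_{s,-i}(X_i)\le CN^{-A},$$

where $W_{s,-i}$ is the weight computed without observation $i$. Always $\sum_sc_s=2$.

Let $Z$ be $Q$ or $L$, let $Z^{(s)}$ be the same quantity without observation $s$, and put $\Delta_s=Z-Z^{(s)}$ and $U=1+\max_i|Y_i|$. Deleting an observation changes a prediction by at most $2U$ times its weight. Since $E|m(X)|1\{|m(X)|>N\}=O(1/n)$, it follows that $|\Delta_s|\le CNU^2(c_s+1/n)$.

With $E_s$ the conditional expectation given the first $s$ observations, $Z-EZ=\sum_s(E_s-E_{s-1})\Delta_s$. Two martingale inequalities apply (Burkholder, 1973, 1988). For martingale differences $d_s$ and $l\ge2$, $\|\sum d_s\|_l\le l\|(\sum d_s^2)^{1/2}\|_l$. For $U_s\ge0$ and $l\ge1$, $\|\sum E_sU_s\|_l\le l\|\sum U_s\|_l$. As $\|U^2\|_{2N}\le CN$, they give

$$\|Z-EZ\|_N\le CN^{3/2}\Big\|\Big(\sum_s\Delta_s^2\Big)^{1/2}\Big\|_N\le CN^{(7-A)/2}.$$

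Maximising over the grid $\{1/n,2/n,\dots,n\}^p$ costs a factor $(n^{2p})^{1/N}=e^{2p}$. The bound $|\partial\hat m_\omega(x)/\partial\omega_j|\le U\max_s\|x-X_s\|^2$ makes the expected discretisation error $O(N^C/n)$. Finally, $EQ-\sigma^2=EL^{(n)}=R+O(N^2/n)$ by exchangeability and the bound on $\Delta_s$. Since $A$ is arbitrary, the claim follows. □

**Lemma 5.2.** For all $k\ge1$ and $\delta\in(0,1)$, and all $\omega$:

(a) $0\le V-V_0\le CE[V_0(X)q(X)]+CEq(X)^k$.

(b) $|\mathcal B-B|\le C\tau^2(Eq(X))^{1-\delta}+C(Eq(X)^k)^{1-\delta}$.

(c) $V(t\omega)$ is nondecreasing in $t$.

**Proof of Lemma 5.2:** Condition on $X=x$ and write $q=q(x)$. Put $\ell_s=n^{-1}\frac{d\mu_x}{d\mu}(X_s)$, $Z=\sum_s\ell_s$, $Z'=Z-\ell_1$ and $\ell'=e^{\imath-N}$. Then $W_s=\ell_s/Z$, and $nE[\ell_1\chi(X_1)]=E\chi(X')$ for integrable $\chi$. In particular,

$$nE(\ell_1-1)_+\le q,\qquad nE(\ell_1\wedge1)^2\le q,\qquad q\ge nE\frac{\ell_1^2}{1+\ell_1}\ge\frac1{2n}.\tag{9}$$

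Independent nonnegative variables satisfy $P(\sum(U_s-EU_s)\le-t)\le\exp(-t^2/(2\sum EU_s^2))$. Applied to $\ell_s\wedge1$, this gives $P(Z<1/2)\le e^{-1/(32q)}$ when $q\le1/4$. Hence always

$$P(Z<1/2)\le C_kq^k.\tag{10}$$

Fix $\phi\in C^2[0,\infty)$ with $0\le\phi(u)\le1/u$ and $\phi(u)=1/u$ for $u\ge1/2$.

(a) Jensen's inequality in $Z'$ gives $nEW_1^2\ge nE[\ell_1^2/(1+\ell_1)^2]=V_0(x)$. Conversely,

$$\sum_sW_s^2\le1\{Z<1/2\}+\phi(Z)^2\sum_s\ell_s^2 .$$

The function $\chi_\ell(u)=(1+\ell)^2\phi(\ell+u)^2$ and its first two derivatives are bounded uniformly in $\ell,u\ge0$, and $\chi_\ell(1)=1$. Truncate the summands of $Z'$ at one and expand around $u=1$. By (9), $E\chi_\ell(Z')\le1+Cq$. So $nE[\ell_1^2\phi(Z)^2]\le V_0(x)(1+Cq)$, and (a) follows from (10).

(b) Put $h=m-\int m\,d\mu_x$, $\hat h=\sum W_sh(X_s)$ and $\tilde h=\phi(Z)\sum\ell_sh(X_s)$. The variables $\ell_sh(X_s)$ are centred. Subtracting $\phi(Z')$ from $\phi(Z)$ therefore gives the first of the bounds

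$$|E\tilde h|\le CE\big[|h(X')|(\ell'\wedge1)\big],\qquad E\tilde h^2\le CE\big[h(X')^2(\ell'\wedge1)\big].$$

For the second, the diagonal terms use $\ell_1\phi(Z)^2\le C(\ell_1\wedge1)$. In the off-diagonal terms, $\phi(Z)^2$ can be replaced by its mixed second difference in $\ell_1,\ell_2$, which is $O((\ell_1\wedge1)(\ell_2\wedge1))$.

Now integrate over $X$. One has $|m(X')-m(X)|\le C\|G(\xi'-\xi)\|$, and $\xi'-\xi$ has covariance at most $2S$. So every $L^l$ norm of $h(X')$ and $\mathfrak b(X)$ is $O(\tau)$. Hölder's inequality gives

$$|E(\mathfrak b+\tilde h)^2-B|\le C\tau^2(Eq(X))^{1-\delta}.$$

Further, $\mathcal B=E(\mathfrak b+\hat h)^2$, $|\tilde h|\le|\hat h|$, and $\tilde h=\hat h$ if $Z\ge1/2$. By (10) and Hölder's inequality, it remains to bound the moments of $\hat h$ uniformly in $n$ and $\omega$.

Let $\xi_{sk}$ be the coordinates of $X_s$ in an eigenbasis of $M$, and let $\xi^*$ be those of an observation drawn with probabilities $W_s(X)$. Given all other variables, $W_s$ is nonincreasing in $|\xi_{sk}-\xi_k|$. Chebyshev's association inequality, summed over $s$, gives

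$$E|\xi_k^*-\xi_k|^l\le E|\xi_{1k}-\xi_k|^l .$$

The law of $\xi^*$ is invariant under coordinatewise sign changes. The Kahane–Khintchine and Minkowski inequalities now give $E\|G\xi^*\|^l\le C_l\|G\|_{HS}^l$, which suffices.

(c) The $t$-derivative of $\sum W_s^2$ is twice the covariance of $W_s$ and $\log K_\omega(x,X_s)$ under the weights $W_s$. These two sequences are ordered alike. □

The next lemma concerns only the variable (3). It holds for any summable sequence $b_k\in[0,1)$.

**Lemma 5.3.** Let $v\to\infty$ and $z\ge0$.

(a) For each integer $k\ge1$, $Eq(X)^k\le C_k\zeta^{2k/(k+1)}$. Also $E[V_0(X)q(X)]\le Cv^{-1/2}\zeta^{4/3}$.

(b) If $z\le v^{1/7}$, then $V_0\sim\zeta/\sqrt{2\pi v}$.

(c) Let the numbers $f(b_k)$ move with constant summable velocities $\delta_k$. Uniformly while $1\le z\le v^{1/7}$,

$$\dot V_0=\frac{z\zeta}{\sqrt{2\pi}\,v}\Big(\sum\delta_k+o\Big(\sum|\delta_k|\Big)\Big).$$

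(d) Without any condition on $v$, $I\le N-\sqrt N\log N$ implies $V_0\le Eq(X)=O(N^{-\infty})$.

**Proof of Lemma 5.3:** The $k$th quadratic form in (3) has as eigenvalues the roots of $\nu^2+b_k(1-b_k)\nu-b_k^2$, which lie in $[-1,1]$. Put $d_b(w)=1+wb(1-b)-w^2b^2$. For $|\operatorname{Re}w|\le1/2$ one has $|d_b(w)|\ge1/4$ and

$$\Lambda(w):=\log Ee^{w\imath}=-\tfrac12\sum_k\big(w\log(1-b_k)+\log d_{b_k}(w)\big).$$

For $|w|\le1/2$ it follows that

$$\Lambda(w)=wI+w^2v/2+O(v|w|^3),\tag{11}$$

and $\Lambda(\theta)\le\theta I+\theta^2v$ for $0\le\theta\le1/2$. For such $\theta$, $q(x)\le q_\theta(x):=E[e^{\theta(\imath-N)}\mid X=x]$. The choice $\theta=\log N/(4\sqrt N)$ proves (d).

Let $w=\theta+it$. Given $X$, $\imath$ is a sum of independent quadratic polynomials in the $\eta_k$ with leading coefficients $-b_k/2$. The noncentral chi-square transform gives

$$\big|E[e^{w(\imath-N)}\mid X]\big|\le q_\theta(X)\prod_k(1+t^2b_k^2/4)^{-1/4}\le q_\theta(X)(1+t^2/4)^{-v/6}.\tag{12}$$

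Fourier inversion for the logistic density reads

$$\psi(u)=\frac1{2\pi}\int_{\mathbb R}e^{wu}\frac{\pi w}{\sin\pi w}\,dt.\tag{13}$$

Together these imply $V_0(x)\le Cv^{-1/2}q_\theta(x)$.

(a) The sum of $k$ copies of $\imath$, independent given $X$, is a Gaussian quadratic form with eigenvalues bounded by $k$, plus a constant. Since $\operatorname{Var}E[\imath\mid X]=\frac12\sum_lb_l^4\le v/2$, its variance is at most $k(k+1)v/2$. As in (11), for small $\theta$,

$$\log Eq_\theta(X)^k\le-k\theta z\sqrt v+k(k+1)\theta^2v/4+O(\theta^3v).$$

With $\theta=2z_*/((k+1)\sqrt v)$ this is at most $-kz_*^2/(k+1)+o(1)$. That proves the first bound, and $k=2$ proves the second.

(b) Insert $u=\imath-N$ and $w=(z+iy)/\sqrt v$ in (13), and take expectations. By (11), $e^{\Lambda(w)-wN}/\zeta\to e^{-y^2/2}$ for each $y$. By (12), this ratio is $O((1+y^2)^{-3})$. Dominated convergence gives (b).

(c) Direct differentiation gives

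$$\frac{\partial\Lambda}{\partial b_k}-wf'(b_k)=\frac{w(1-2b_k)(d_{b_k}(w)-1)+2w^2b_k}{2d_{b_k}(w)}=O\big(f'(b_k)(|w|^2+|w|^3)\big).$$

So $\dot\Lambda(w)=w\sum\delta_k+O((|w|^2+|w|^3)\sum|\delta_k|)$. Differentiate under the integral in (b) and use the same majorant. □

**Lemma 5.4.** Assume (B1)–(B3). Put $\epsilon=1/\underline\omega$ and

$$\mathcal L_j(\bar x)=\tfrac12\operatorname{tr}\big(\nabla^2g(\Gamma\bar x)\Gamma_j\Gamma_j^*\big)-\langle\nabla g(\Gamma\bar x),\Theta_j\bar x\rangle,\qquad B_0(\omega)=E\Big(\sum_{j\in\bar J}\frac{\mathcal L_j(\bar X)}{\omega_j}\Big)^2 .$$

For $\epsilon\le1$, uniformly in the noise weights,

$$B(\omega)\ge B_0(\omega)-C\epsilon^3,\qquad B(\omega^0)\le B_0(\omega)+C\epsilon^3,\qquad B_0(\omega)\asymp\epsilon^2.\tag{14}$$

For all $\omega$, $B\ge c(1\wedge\epsilon)^2$ and $\tau^2\le C(1\wedge\epsilon)$.

**Proof of Lemma 5.4:** *Expansion.* Let $\epsilon\le1$ and $\Theta=\sum\omega_j^{-1}\Theta_j$. Then $G=\Gamma\bar\Sigma^{1/2}=\Theta\bar\Sigma^{1/2}\bar M$. Put $\Xi=GS_{12}$ and $\Upsilon=\Xi F-\Theta\bar\Sigma^{1/2}$. By (2), $\bar MS_{11}$ is uniformly bounded. Hence $\Theta$, $G\bar S$, $\Xi$ and $\Upsilon$ have Hilbert–Schmidt norm $O(\epsilon)$. Again by (2),

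$$GS\xi=\Theta\bar X+\Upsilon\bar S\bar\xi+\Xi\tilde\xi,\qquad GSG^*=\sum_j\omega_j^{-1}\Gamma_j\Gamma_j^*+\Upsilon\bar SG^* .$$

The last operator has trace norm $O(\epsilon^2)$. With $\tau^2\le\|G\|_{HS}^2$, this proves the bound on $\tau^2$.

Expand $g(G\xi-GS\xi+GS^{1/2}\eta)$ by Taylor's formula and average over $\eta$. The odd powers of $\eta$ drop out, leaving

$$\mathfrak b=\mathcal L-\mathcal N+O_{L^2}(\epsilon^2),\qquad\mathcal L=\sum\omega_j^{-1}\mathcal L_j,\qquad\mathcal N=\langle\nabla g,\Upsilon\bar S\bar\xi+\Xi\tilde\xi\rangle .$$

So $B=B_0-2E\mathcal{LN}+E\mathcal N^2+O(\epsilon^3)$. Independence of $\tilde\xi$ and $\bar\xi$ gives $E\mathcal N^2\ge d^2:=E\|\Xi^*\nabla g\|^2$. Gaussian integration by parts gives

$$E\mathcal{LN}=E\langle\nabla g,\Upsilon\bar S\bar\Sigma^{1/2}\nabla\mathcal L\rangle+E\big[\mathcal L\operatorname{tr}(\nabla^2g\,\Upsilon\bar SG^*)\big].$$

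Here $\|\nabla\mathcal L(\bar x)\|\le C\epsilon(1+\|\bar x\|)$. Also $\|\bar S^{1/2}\bar\Sigma^{1/2}\|^2\le\epsilon$, because $\bar\Sigma\le\epsilon\bar M$. Splitting $\Upsilon$ into its two terms yields

$$|E\mathcal{LN}|\le C(d\epsilon^{3/2}+\epsilon^3).$$

Minimising $d^2-2Cd\epsilon^{3/2}$ over $d$ proves the first inequality in (14). At $\omega^0$ one has $\Xi=0$ and $E\mathcal N^2\le C\|\Theta\bar\Sigma^{1/2}\bar S\|_{HS}^2\le C\epsilon^3$, which proves the second.

*The leading term does not vanish.* By compactness it suffices to show $\sum t_j\mathcal L_j\ne0$ in $L^2(\mu)$ for all nonzero $t\ge0$. Otherwise this continuous function would vanish everywhere, since $\mu$ has full support. But under the law $N(0,\bar\Sigma/2)$, integration by parts gives $E[m\mathcal L_j]=-\frac12E\|\Gamma_j^*\nabla g\|^2<0$ for every $j\in\bar J$.

*Identifiability.* It remains to show that $B\to0$ forces $\omega_j\to\infty$ for each $j\in\bar J$. The following fact is used twice.

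(∗) Let $\chi_n$ be uniformly Lipschitz. Let $Z_n,Z_n'$ be centred Gaussian, with $\operatorname{Cov}Z_n'\le\operatorname{Cov}Z_n$ and both dominated by a fixed trace class operator. Then $E\chi_n(Z_n)^2\to0$ implies $E\chi_n(Z_n')^2\to0$.

To see this, write $Z_n=Z_n'+Z_n''$ with independent terms and condition on $\|Z_n''\|\le\delta$. By Anderson's inequality this event has probability at least $c_\delta>0$. Then let $\delta\downarrow0$.

Suppose $B\to0$ while $\omega_j$ stays bounded. The Markov step $\xi\mapsto\xi'$ has the stationary law $N(0,(2-S)^{-1})$, whose covariance lies between $\frac12$ and $1$. Write $E^\circ$ for expectations with $\xi$ drawn from this law. As $\mathfrak b$ is a uniformly Lipschitz function of $(G\xi,GS\xi)$, (∗) gives $E^\circ\mathfrak b^2\to0$. By stationarity,

$$E^\circ\big(g(G\xi')-g(G\xi)\big)^2=-2E^\circ[g(G\xi)\mathfrak b]\to0 .$$

So $E^\circ(g(U')-g(U''))^2\to0$ for two copies $U',U''$ of $G\xi'$ that are independent given $\xi$. Their half-sum and half-difference are independent. The first has covariance at least $GG^*/4$, and the second has covariance $GS_{11}G^*/2$.

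Fix $u$ and put $y=\Gamma_j^*u\in H_j$. Then $y=\bar\Sigma^{1/2}y_0$ with $y_0=\bar\Sigma^{1/2}\Theta_j^*u$, and

$$\langle S_{11}^{-1}y_0,y_0\rangle\le(1+\|F\|^2)\|y_0\|^2+\omega_j\|y\|^2\le C .$$

Hence $GS_{11}G^*\ge c\,\Gamma y\otimes\Gamma y$. By (∗), $m(\bar X/2+c\eta_0y)=m(\bar X/2-c\eta_0y)$ almost surely, for an independent standard normal $\eta_0$. By continuity, $m$ is constant in every direction $\Gamma_j^*u$. Its gradient with respect to $x^j$ is $\Gamma_j^*\nabla g$, which is such a direction and so must vanish. This contradicts $j\in\bar J$. □

**Lemma 5.5.** Assume (B4). Then $B\ge c(1+\underline\omega)^{-r}$ and $\tau^2\le C\sqrt B$. Put $\mathsf M=\Psi^{1/2}\operatorname{diag}(\omega)\Psi^{1/2}$ and $u=\Psi^{1/2}a$. As $t\to\infty$, locally uniformly on $\{\omega\in[0,\infty)^p:\underline\omega>0\}$,

$$t^rB(t\omega)\to c_1B_\infty(\omega):=c_1u^\top\mathsf M^{-r}u,\qquad t^{-1/\alpha}I(t\omega)\to c_2I_\infty(\omega):=c_2\operatorname{tr}\mathsf M^{1/\alpha}.$$

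Here $c_1,c_2>0$, and inverses are taken on the range of $\mathsf M$, which contains $u$. Both limits are continuous.

**Proof of Lemma 5.5:** The problem splits over the eigenfunctions $\varphi_k$. This gives $B=u^\top h(\mathsf M)u$ and $I=\operatorname{tr}\iota(\mathsf M)$, where, by Riemann sums,

$$h(t)=\sum_k\frac{\lambda_k\beta_k^2}{(1+\lambda_kt)^2}\sim c_1t^{-r},\qquad\iota(t)=\sum_kf\Big(\frac{\lambda_kt}{1+\lambda_kt}\Big)\sim c_2t^{1/\alpha}.$$

Write $u=\mathsf My$ with $y=\Psi^{-1/2}(a_j/\omega_j)_j$, where $a_j/\omega_j=0$ for $j\in\tilde J$. As $r<2$, $t^rs^2h(ts)\to c_1s^{2-r}$ uniformly on bounded subsets of $[0,\infty)$. This proves the limits, with the continuous expression $B_\infty=y^\top\mathsf M^{2-r}y$. Next,

$$|u|\,|(1+\lambda_k\mathsf M)^{-1}u|\ge a^\top\big(\Psi^{-1}+\lambda_k\operatorname{diag}(\omega)\big)^{-1}a\ge\frac c{1+\lambda_k\underline\omega},$$

so $B\ge ch(\underline\omega)$. Finally, $\tau^2\le\|G\|\,\|GS\|=C\sqrt B$. □

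**Proof of Theorem 3.2:** The idea is to transfer part of the information spent on noise variables to the relevant ones. Let $\omega$ be near-optimal and put

$$\Delta=I(\omega)-I(\omega^0),\qquad\omega^1=\Big(\Big(1+\frac\Delta{5N}\Big)\omega^0\Big)\wedge n.\tag{15}$$

Suppose a noise weight stays away from zero along a subsequence. Then $\Delta\ge c$ by Lemma 5.6(a) below. By Theorem 3.1 and (14), $\epsilon\asymp N^{-\alpha}$ and $B_0(\omega)\asymp N^{-2\alpha}$. The function $B_0$ is homogeneous of degree $-2$, and truncation at $n$ changes it by $O(1/n)$. So (14) gives

$$B(\omega^1)\le\Big(1+\frac\Delta{5N}\Big)^{-2}B_0(\omega)+CN^{-3\alpha}\le B(\omega)-cN^{-2\alpha-1}+CN^{-3\alpha}.$$

Since $\alpha>1$, this contradicts Lemma 5.6(b). □

Corollary 3.1 follows. Its first claim combines Theorems 3.1 and 3.2. For the second, (14) and $I(\omega^0)\le I(\omega)$ show that deleting the noise variables changes $B_n^*$ by a factor $1+o(1)$, and Theorem 3.1 applies to both models.

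**Lemma 5.6.** Use the notation (15).

(a) For every $j\in\tilde J$, $\Delta\ge c\sum_k(1\wedge\omega_j\lambda_{jk})^2$.

(b) If $\gamma>2$, $\omega$ is near-optimal and $\Delta\ge c$, then $B(\omega)\le B(\omega^1)+O(N^{-\infty})$.

**Proof of Lemma 5.6:** Superscripts $0$ and $1$ refer to $\omega^0$ and $\omega^1$.

(a) Use $f'(b)\ge3b/2$ and the operator inequalities $1-S\ge1-S^0\ge0$. They give

$$\tfrac43\Delta\ge\operatorname{tr}(1-S)^2-\operatorname{tr}(1-S^0)^2\ge\|S^0-S\|_{HS}^2\ge\|1-S_{22}\|_{HS}^2 .$$

By (2) and $S_{11}\le(1+F^*TF)^{-1}$, one has $1-S_{22}\ge T/(1+\|F\|^2)$. By (B2), the $k$th eigenvalue of $\tilde M$ is at least $\kappa\omega_j\lambda_{jk}$. This proves (a).

(b) One may assume $B(\omega^1)\le B(\omega)$. By (4) and $\Delta\le I(\omega)\le N$,

$$I(\omega^0)\le I(\omega^1)\le I(\omega)-\Delta/2 .$$

By (C1), both $\omega$ and $\omega^1$ have $v\asymp N$ and $\tau^2=O(N^{-\gamma/2})$. Fix $A$. At either point, provided $\zeta\le CN^{1/2-\gamma}$, (5) implies

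$$R=B+\sigma^2V_0+o(\zeta/N)+O(N^{-A}).\tag{16}$$

Indeed, $\gamma>2$ gives $v^{-1/2}\zeta^{1/3}=o(1/N)$ and, for small $\delta$, $\zeta^{1-\delta}=o(1/N)$. For small $\delta$, the term $\tau^2\zeta^{1-\delta}$ is $o(\zeta/N)$ if $\zeta\ge N^{-2A}$, and is $O(N^{-A})$ otherwise. By (7), (16) holds at $\omega$.

*Case 1: $I(\omega^1)\le N-\sqrt N\log N$.* By (6), $R(\omega^1)=B(\omega^1)+O(N^{-\infty})$. At $\omega$, either $V_0\asymp\zeta/\sqrt N$ or $\zeta=O(N^{-\infty})$. So (16) gives $R(\omega)\ge B(\omega)-O(N^{-A})$, and near-optimality proves the claim.

*Case 2: $I(\omega^1)>N-\sqrt N\log N$.* Move each $f(b_k)$ linearly to $f(b_k^1)$ in unit time. Both sequences dominate $(b_k^0)$, so the velocities satisfy

$$\sum\delta_k\le-\Delta/2,\qquad\sum|\delta_k|\le3\Delta/2 .$$

Along the path $cN\le\sum(b_k^0)^2\le v\le2N$ and $1\le z\le C\log N$. Also $|\dot v|\le C\Delta$, because $|\partial v/\partial b_k|\le Cf'(b_k)$. Therefore $\dot z=(1+o(1))|\sum\delta_k|/\sqrt v$. Lemma 5.3(c) now reads

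$$\dot V_0=(1+o(1))\,\dot\zeta/\sqrt{2\pi v}.$$

It follows that $\zeta(\omega^1)\le\zeta(\omega)e^{-c/\sqrt N}$ and

$$V_0(\omega)-V_0(\omega^1)\ge c\,\frac{\zeta(\omega)-\zeta(\omega^1)}{\sqrt N}\ge\frac{c\,\zeta(\omega)}N .$$

Thus (16) holds at both points, and the difference of the $V_0$ terms absorbs both $o(\zeta/N)$ errors. Hence

$$B(\omega)-B(\omega^1)\le R(\omega)-R(\omega^1)+O(N^{-A})\le O(N^{-A}).\qquad\square$$

**Proof of Theorem 3.3:** Let $\omega$ be near-optimal. By Theorem 3.1, $\omega/N^\alpha$ stays in a compact subset of $\{\underline\omega>0\}$. By Lemma 5.5 and $B(\omega)\sim B_n^*$, each limit point $w$ minimises $B_\infty$ subject to $c_2I_\infty\le1$. By homogeneity it also minimises the scale-free function

$$\Phi=B_\infty I_\infty^\gamma .$$

(i) Let $\Pi$ be the orthogonal projection onto $\Psi^{1/2}\mathbb R^{\bar J}$, which contains $u$. Let $\mathsf M$ belong to a weight vector $w$ with positive entries, and $\mathsf M^0$ to $w^0$. For $y=\Psi^{1/2}x$ with $x\in\mathbb R^{\bar J}$,

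$$y^\top\mathsf M^{-1}y=\sum_{j\in\bar J}x_j^2/w_j=y^\top(\mathsf M^0)^{-1}y .$$

So $\Pi\mathsf M^{-1}\Pi=(\mathsf M^0)^{-1}$. For $1\le r\le2$ and positive definite $Z$, the operator Jensen inequality of Davis (1957) states that $(\Pi Z\Pi)^r\le\Pi Z^r\Pi$. With $Z=\mathsf M^{-1}$ this gives $B_\infty(w^0)\le B_\infty(w)$. By continuity the inequality persists when some noise weights vanish.

Since $I_\infty(w^0)<I_\infty(w)$ unless $w=w^0$, all minimisers of $\Phi$ have zero noise weights. Thus $\omega_*:=\max_{j\in\tilde J}\omega_j=o(N^\alpha)$, which is the first claim.

Now let $\gamma>2$ and suppose $\omega_*\ge c$ along a subsequence. Lemma 5.6(a) gives $\Delta\ge c\,\omega_*^{1/\alpha}$. As $\alpha>1$, it follows that $\omega_*N^{-\alpha}=o(\Delta/N)$.

The operators in (2) split over the $\varphi_k$. On the $k$th block, $\|T\|\le C\lambda_k\omega_*$ and $\|S_{11}\|\le\|\bar S\|\le C/(1+\lambda_kN^\alpha)$. Since $B(\omega)\ge\|GS_{11}\|^2$ and $\bar S-S_{11}=S_{11}F^*TF\bar S$,

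$$B(\omega^0)-B(\omega)\le C\sum_k\lambda_k\beta_k^2\frac{\lambda_k\omega_*}{(1+\lambda_kN^\alpha)^3}\le C\omega_*N^{-\alpha}h(N^\alpha)=o(\Delta N^{-\gamma-1}).$$

The function $t\mapsto B(t\omega^0)$ is convex, and $B(2\omega^0)\sim2^{-r}B(\omega^0)\asymp N^{-\gamma}$. The truncation in (15) is inactive here, so $B(\omega^1)\le B(\omega^0)-c\Delta N^{-\gamma-1}$. Hence $B(\omega^1)\le B(\omega)-cN^{-\gamma-1}$, contradicting Lemma 5.6(b).

(ii) Let $u_1,u_2,u_3$ be the columns of $\Psi^{1/2}$. They are unit vectors with $u_1\perp u_2$, and

$$u=(u_1+u_2)/\sqrt2,\qquad\mathsf M=\sum_jw_ju_ju_j^\top .$$

As $\varrho\uparrow1/\sqrt2$, $u_3-u\to0$. Let $\nu$ be the spectral measure of $\mathsf M$ at the unit vector $u$, so that $B_\infty=\int s^{-r}\nu(ds)$.

Take $w=(t,t,1)$ with $t>0$. As $\varrho\uparrow1/\sqrt2$, the eigenvalues of $\mathsf M$ tend to $1+t$, $t$ and $0$, and $\nu$ converges weakly to the point mass at $1+t$. For every $\varrho$,

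$$\int s^{-1}\nu(ds)=\sum_ja_j^2/w_j=1/t .$$

Because $r<1$, the function $s^{-r}$ is therefore uniformly integrable, and

$$\Phi(w)\to(1+t)^{-r}\big((1+t)^{1/\alpha}+t^{1/\alpha}\big)^{\gamma}.$$

Letting $t\downarrow0$ shows $\limsup_{\varrho\uparrow1/\sqrt2}\min\Phi\le1$.

Conversely, normalise any $w$ by $w_1+w_2+w_3=1$. Then $\operatorname{tr}\mathsf M=1$, so $I_\infty\ge1$. Jensen's inequality gives

$$\Phi(w)\ge(u^\top\mathsf Mu)^{-r}\ge\Big(\frac{1+w_3}2\Big)^{-r}.$$

For $\varrho$ close to $1/\sqrt2$, every normalised minimiser thus has $w_3>1-\delta/2$. Since the relevant weights diverge, both claims of (ii) follow. □

## 6 Concluding remarks

For Gaussian curves, automatic variable selection needs neither an effectively finite-dimensional design nor independent noise variables. Each covariate uses part of an information budget of $\log n$. If the regression function is smooth, a noise variable cannot reduce the bias enough to pay for its share. If the function is rough, a correlated noise variable can, and cross-validation keeps it.

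The proofs use the Gaussian law of the covariates, the Gaussian kernel and homoscedastic errors. Categorical covariates, classification and compactly supported kernels, which Selk (2022) allows, are not covered. In Theorem 3.3(i) with $\gamma\le2$, only the normed noise weights are shown to vanish. The expansions are in powers of $\log n$, so the limits in Section 4 may be approached slowly.
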